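# Monotone Adversarial Bandits and Truthful Pay-per-Click Auctions with Square-Root Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adversarial bandit algorithms that are *monotone*: lowering a loss of an arm never lowers the probability that this arm is played in any round. Monotonicity allows a bandit algorithm to serve as the allocation rule of a truthful pay-per-click auction. Known monotone algorithms for adversarial losses explore independently of the data, and the best of them has regret $\tilde O(K^{1/3}T^{2/3})$. Using variance-adaptive learning rates and a loss estimator that is continuous in the sampling probability, we give an exactly monotone algorithm with regret $O(\sqrt{KT\log(T/\delta)})$ with probability $1-\delta$. It yields an auction that is truthful in expectation for every click sequence and has expected welfare regret $O(\sqrt{KT\log T})$ on every click sequence.

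## 1 Introduction

In a multi-armed bandit problem, a learner chooses one of $K$ arms in each of $T$ rounds and sees only the outcome of that choice. In online advertising the arms are ads, and each belongs to an advertiser who privately knows the value of a click. The learner must then learn which ads are clicked while giving advertisers no reason to misreport. By the characterization of Myerson (1981) and Archer and Tardos (2001), this requires an advertiser's expected number of clicks to be nondecreasing in its bid. The requirement is delicate for a bandit algorithm, because one advertiser's bid changes what the algorithm observes about all the others.

Babaioff et al. (2014) and Devanur and Kakade (2009) began the study of this problem. Under natural conditions, they showed that deterministic truthful mechanisms have regret $\Omega(T^{2/3})$, for welfare and revenue respectively. Babaioff et al. (2015) showed that randomization removes the difficulty of computing payments: any monotone allocation rule can be converted into a mechanism that is truthful in expectation. They also designed a monotone rule with regret $\tilde O(\sqrt{KT})$ for *stochastic* clicks.

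For *adversarial* clicks, Babaioff et al. (2014) obtained regret $\tilde O(K^{1/3}T^{2/3})$ from an algorithm of Awerbuch and Kleinberg (2008) that fixes its exploration rounds in advance. These works left open whether truthfulness is compatible with the $\tilde O(\sqrt{KT})$ adversarial regret of Auer et al. (2002). Monotone bandit algorithms were later needed for repeated contracting by Collina et al. (2024), who also separate exploration from exploitation. To our knowledge, the exponent $2/3$ has not been improved.

In this paper, we answer the question affirmatively. Our starting point is the work of Kim and Yun (2025) on switching regret. In their master-base scheme, a fixed learning rate with a floor on the sampling probabilities leads to $T^{2/3}$. They reach $\sqrt T$ by scaling each base's learning rate as $1/\sqrt{T\rho}$, where $\rho$ tracks the largest variance of its loss estimator. The resulting cost, proportional to $\sqrt{T\rho}$, is cancelled by a negative regret term in the manner of Agarwal et al. (2017).

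We find that this scaling has a second use. It makes the standard deviation of each loss estimator a Lipschitz function of the cumulative losses, with constant of order $1/\sqrt T$. With a suitably continuous estimator, the indirect effects of changing one loss then stay smaller than its direct effect for all $T$ rounds. This gives monotonicity even though exploration depends on the data.

## 2 Problem Statement

Let $K,T\ge2$. In round $t\in[T]$, an adversary chooses $\ell_t\in[0,1]^K$, possibly depending on earlier rounds. The learner plays $a_t\in[K]$ and observes $\ell_t(a_t)$. The regret is
$$R(T)=\sum_{t=1}^T\ell_t(a_t)-\min_{a\in[K]}\sum_{t=1}^T\ell_t(a).$$

For a fixed table $\ell=(\ell_1,\dots,\ell_T)$, let $P_t(i;\ell)=\Pr(a_t=i)$. An algorithm is **monotone** if
$$P_t(i;\ell')\le P_t(i;\ell)\qquad\text{for all }t\in[T]$$
whenever $\ell'$ is obtained from $\ell$ by increasing some losses of a single arm $i$.

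In a pay-per-click auction, advertiser $i$ has a private value $v_i\in[0,1]$ per click and submits one bid $b_i\in[0,1]$ at the start. An arbitrary click table $c_t(i)\in\{0,1\}$ is fixed in advance. In round $t$, the mechanism shows ad $a_t$ and observes only $c_t(a_t)$. Advertiser $i$ receives $C_i=\sum_t c_t(i)\mathbf 1\{a_t=i\}$ clicks, and its utility is $v_iC_i$ minus its payment.

A mechanism is **ex-post truthful in expectation** if, for every click table and all bids of the others, bidding $v_i$ maximizes the expected utility of advertiser $i$. The expectation is over the mechanism's randomness only, so this holds even for an advertiser who knows the table. The welfare regret under truthful bids is
$$R_W(T)=\max_{a\in[K]} v_a\sum_{t=1}^Tc_t(a)-\mathbb E\sum_{i=1}^Kv_iC_i .$$

## 3 Algorithm and Regret Analysis

Fix $\delta\in(0,1)$ and set
$$\iota=9\log\frac T\delta,\qquad \alpha=\frac\iota T,\qquad \eta=\frac1{72\sqrt{T\iota}},\qquad \gamma=\sqrt{\frac{\iota}{KT}},\qquad \beta=6\sqrt{T\iota}.$$
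If $T<2K\iota$, we play uniformly at random. This is monotone and has regret at most $T\le\sqrt{2KT\iota}$. We therefore assume $T\ge2K\iota$. In particular, $K\alpha\le1/2$, $\iota\ge6$ and $T\ge24$.

### 3.1 Master-Base Framework

Each arm has a base that estimates its cumulative loss. In round $t$, the master draws $J_t$ uniformly from $[K]$ and offers the round to base $J_t$. That base draws $U_t$ uniformly from $[0,1/K]$ and accepts if $U_t<q_t(J_t)$, where $q_t(j)\le1/K$. If it accepts, its arm is played and it receives the feedback. Thus base $j$ gets feedback with probability $q_t(j)$.

The master also has a target distribution $\bar p_t\ge q_t$. If the base declines, the master plays an arm drawn in proportion to $\bar p_t-q_t$ and discards the feedback. Conditionally on the past, $a_t$ then has distribution $\bar p_t$.

If $q_t(j)$ is a constant $q$, the estimates for each arm depend only on that arm's losses, and exponential weights is monotone. Its regret is of order $KqT+\sqrt{T\log K/q}$, which gives the known $T^{2/3}$ rate. To do better, we must let $q_t$ depend on the data.

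### 3.2 A Continuous Loss Estimator

The usual importance weight is $\mathbf 1\{U_t<q\}/q$. A small change in $q$ can change this weight by $1/q$, so two nearby runs that share their randomness can separate abruptly. We replace the indicator by a ramp. Write $q_t(j)=\sigma_t(j)^{-2}$ and define
$$w(\sigma,u)=2\sigma^2(1-\sigma^2u)_+ .$$
With $V_t$ uniform on $[0,1]$, our estimator is
$$\hat\ell_t(j)=\mathbf 1\{J_t=j\}\,\mathbf 1\{V_t<\ell_t(j)\}\,w(\sigma_t(j),U_t).\tag{1}$$
It vanishes unless base $j$ accepts, so it can be computed from bandit feedback.

The estimator is unbiased and has second moment at most $\frac43\sigma_t(j)^2$. Unlike the usual one, it is also Lipschitz in $\sigma_t(j)$ in mean square, with an absolute constant (Lemma A.1).

### 3.3 Master-Base FTRL with Adaptive Learning Rates

We use follow-the-regularized-leader (FTRL) with the regularizer
$$F(p)=\sum_{j=1}^Kf(p(j)),\qquad f(u)=-\frac2\eta\sqrt u+\frac1\gamma u\log u .$$
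This combines the Tsallis entropy (Audibert and Bubeck, 2009) with the negative entropy, as in Zimmert and Seldin (2020). An arm of weight $u$ is assigned the noise level
$$\sigma(u)=\min\Big\{\max\{u^{-1/2},\sqrt K\},\ \sqrt{T/\iota}\Big\}.$$
Equivalently, $\sigma(u)^{-2}$ is $u$ clipped to $[\alpha,1/K]$.

The effective learning rate of such an arm is $1/(uf''(u))$. Since $f''(u)=\frac1{2\eta u^{3/2}}+\frac1{\gamma u}$ and $2\eta\le\sqrt{\iota/T}$, we have
$$\frac1{uf''(u)}\le\min\{2\eta\sqrt u,\gamma\}\le\sqrt{\frac{\iota}{T\sigma(u)^2}}.\tag{2}$$
This is the variance-adaptive scaling of Kim and Yun (2025), applied to each arm at its current variance.

Each base also keeps the running maximum $r_t(j)$ of its noise level, so $r_t(j)^2$ plays the role of their threshold $\rho$. We produce the negative regret term by subtracting $\beta r_t(j)$ from the estimated cumulative loss. Foster et al. (2020) used a similar explicit bias for corralling, and Lee et al. (2020) used such negative terms to obtain high-probability bounds.

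**Algorithm 1: Monotone master-base FTRL**

**Initialization:** $\hat L_0(j)=0$ and $r_0(j)=\sqrt K$ for all $j\in[K]$.

For $t=1,\dots,T$:

1. **Update the distribution and thresholds.** Find the probability vector $p_t$ and the vector $r_t$ satisfying
$$r_t(j)=\max\{r_{t-1}(j),\sigma(p_t(j))\},\qquad p_t=\arg\min_{p}\ \langle p,x_t\rangle+F(p),$$
where $x_t=\hat L_{t-1}-\beta r_t$ and $p$ ranges over the simplex.
2. **Set the sampling probabilities.** Let $\sigma_t(j)=\sigma(p_t(j))$, $q_t(j)=\sigma_t(j)^{-2}$ and $\bar p_t(j)=(1-K\alpha)p_t(j)+\alpha$.
3. **Select a base and an arm.** Draw $J_t,U_t,V_t$ independently. If $U_t<q_t(J_t)$, play $J_t$. Otherwise play an arm drawn in proportion to $\bar p_t-q_t$.
4. **Update the estimates.** Set $\hat L_t=\hat L_{t-1}+\hat\ell_t$ using (1).

Step 1 has a unique solution. It asks for a number $\lambda$ such that $\sum_jp_t(j)=1$ and
$$f'(p_t(j))-\beta\max\{r_{t-1}(j),\sigma(p_t(j))\}=\lambda-\hat L_{t-1}(j)\quad\text{for all }j.\tag{3}$$
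The left side is a continuous, strictly increasing function of $p_t(j)$ from $(0,\infty)$ onto $\mathbb R$. Hence exactly one $\lambda$ works.

Step 3 is well defined because $\bar p_t(j)$ is at least $\alpha$ and lies between $p_t(j)$ and $1/K$. This gives $\bar p_t(j)\ge q_t(j)$.

We first bound the regret.

**Theorem 3.1.** *Against any adaptive adversary, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$R(T)\le500\sqrt{KT\log(T/\delta)}.$$

*Proof Sketch.* The full proof is in Appendix A.2.

**Regret from the master.** By (2), the stability term of FTRL is $O(\sqrt{KT\iota})$. A threshold $r_t(j)$ rises only when $p_t(j)\le r_t(j)^{-2}$, so all the biases together cost at most $\beta\sqrt K$. The regret on the estimated losses against arm $a$ is therefore at most $O(\sqrt{KT\iota})-\beta r_T(a)$.

**Error from the base.** With high probability, base $a$ overestimates its cumulative loss by at most $6r_T(a)\sqrt{T\iota}$. The negative term cancels this error. ∎

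The next theorem is our main result.

**Theorem 3.2.** *Algorithm 1 is monotone.*

*Proof Sketch.* The full proof is in Appendix A.3. We raise one loss of arm $i$ and run the algorithm on both tables with common random numbers, as in perturbation analysis (Glasserman, 1991).

**Direct effect.** In the modified round, the estimate for arm $i$ rises by some $\Delta\ge0$.

**Indirect effects.** While the score vectors $x_t$ of the two runs differ by $O(\Delta)$, their noise levels differ by $O(\eta\Delta)$. Both runs use unbiased estimators, so the later differences between their estimates form a martingale. By continuity of the estimator, its increments have standard deviation $O(\eta\Delta)$. With high probability, the martingale and the difference in biases each stay below $\Delta/8$.

**Overall effect.** On this event, arm $i$ loses at least $\Delta/2$ in score relative to every other arm. Its weight then falls by at least $\Delta/(4T^7)$. In expectation, this decrease exceeds the largest possible contribution of the failure event. ∎

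### 3.4 A Truthful Mechanism

We compute payments by the resampling method of Babaioff et al. (2015).

**Algorithm 2: Pay-per-click mechanism**

1. **Resample the bids.** Let $\mu=T^{-1/2}$. Mark each advertiser independently with probability $\mu$. If $i$ is unmarked, set $\chi_i=1$. Otherwise draw $\chi_i$ independently from the density $(1-\mu)z^{-\mu}$ on $(0,1)$.
2. **Allocate.** Run Algorithm 1 with $\delta=1/T$ on the losses $\ell_t(i)=1-\chi_ib_ic_t(i)$.
3. **Charge.** Advertiser $i$ pays $b_iC_i$. If marked, it also receives a rebate of $b_iC_i/\mu$.

**Theorem 3.3.** *Algorithm 2 is ex-post truthful in expectation. A truthful advertiser has nonnegative utility in every realization, and every expected net payment is nonnegative. For all values and all click tables,*
$$R_W(T)=O(\sqrt{KT\log T}).$$

The proof is in Appendix A.4.

We now compare these bounds with earlier ones. Theorem 3.3 improves the adversarial regret $\tilde O(K^{1/3}T^{2/3})$ of Babaioff et al. (2014). It extends the worst-case rate of Babaioff et al. (2015) from stochastic to arbitrary clicks, under the same notion of truthfulness.

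Even without incentive constraints, expected regret $\Omega(\sqrt{KT})$ is unavoidable for $T\ge K$ (Auer et al., 2002). At confidence $1-\delta$, regret $\Omega(\sqrt{KT\log(1/\delta)})$ is unavoidable for small $\delta$ and $T\gtrsim K\log(1/\delta)$ (Gerchinovitz and Lattimore, 2016). Thus monotonicity costs at most a factor $O(\sqrt{\log T})$ in expectation, and only a constant factor at confidence $1-1/T$.

**Remark 3.4 (Payments).** As in Babaioff et al. (2015), the rebates are rare but large, so a realized net payment can be negative. We do not claim truthfulness for each fixed random seed. This is why the lower bounds for deterministic mechanisms do not apply.

**Remark 3.5 (Implementation).** Algorithm 1 stores $2K$ numbers between rounds. Solving (3) requires only monotone one-dimensional root finding, for $\lambda$ and for each coordinate. Our statements concern the exact solution, and we have not optimized the constants.

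## 4 Conclusion

We gave a monotone adversarial bandit algorithm with regret $O(\sqrt{KT\log(T/\delta)})$, and from it a truthful pay-per-click auction with square-root regret for arbitrary clicks. Variance-adaptive learning rates control both the regret and the effect that one arm's losses have on the estimates for the others. It remains open whether the factor $\sqrt{\log T}$ can be removed from the expected regret, and whether a monotone algorithm can attain optimal switching regret.

## A Appendix

We write $\mathbb E_t$ for expectation conditional on everything before the learner's draws in round $t$, including $\ell_t$. The quantities $x_t,p_t,\sigma_t,r_t$ are determined by this information. Let $e_j$ be the $j$-th unit vector, and let $\operatorname{osc}(d)=\max_jd(j)-\min_jd(j)$.

### A.1 Auxiliary Lemmas

**Lemma A.1.** *For $\sigma,\sigma'\in[\sqrt K,\sqrt{T/\iota}]$, with all integrals over $u\in[0,1/K]$:*

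*(a) $0\le w(\sigma,u)\le2\sigma^2$, $\ \int w(\sigma,u)\,du=1$, and $\int w(\sigma,u)^2du=\frac43\sigma^2$.*

*(b) $|w(\sigma',u)-w(\sigma,u)|\le4\sqrt{T/\iota}\,|\sigma'-\sigma|$ for all $u\ge0$.*

*(c) $\int(w(\sigma',u)-w(\sigma,u))^2du\le\frac{16}3(\sigma'-\sigma)^2$.*

*Proof.* The support $[0,\sigma^{-2}]$ lies in $[0,1/K]$, and substituting $z=\sigma^2u$ gives (a).

The function $w$ is continuous and piecewise smooth in $\sigma$, with
$$\partial_\sigma w=4\sigma(1-2\sigma^2u)\mathbf 1\{\sigma^2u<1\}.$$
Thus $|\partial_\sigma w|\le4\sigma$, which gives (b). Also,
$$\int(\partial_\sigma w)^2du=16\int_0^1(1-2z)^2dz=\frac{16}3 .$$
Minkowski's integral inequality now gives (c). ∎

For each $j$, the pair $(J_t,U_t)$ has density one on $\{j\}\times[0,1/K]$. Part (a) therefore implies
$$\mathbb E_t\hat\ell_t(j)=\ell_t(j),\qquad \mathbb E_t\hat\ell_t(j)^2\le\tfrac43\sigma_t(j)^2,\qquad 0\le\hat\ell_t(j)\le2\sigma_t(j)^2.\tag{4}$$

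Let $\Phi(x)=\min_p\{\langle p,x\rangle+F(p)\}$ over the simplex, and let $\phi(x)$ be the unique minimizer. Then $\nabla\Phi=\phi$ and $p_t=\phi(x_t)$.

**Lemma A.2.** *Let $p=\phi(x)$ and $p'=\phi(x+d)$.*

*(a) For every $j$,*
$$|\sigma(p'(j))-\sigma(p(j))|\le|p'(j)^{-1/2}-p(j)^{-1/2}|\le\eta\operatorname{osc}(d).$$

*(b) Suppose $d(i)-d(j)\ge g\ge0$ for all $j\ne i$, and $f''\le M$ on an interval containing all coordinates of $p$ and $p'$. Then $p(i)-p'(i)\ge g/(2M)$.*

*(c) For every $j$ and $z\ge0$,*
$$\Phi(x+ze_j)-\Phi(x)\ge zp(j)-\frac{z^2}{2f''(p(j))}.$$

*Proof.* The minimizers are interior, so there is a number $\nu$ with
$$f'(p'(j))-f'(p(j))=\nu-d(j)\quad\text{for all }j.\tag{5}$$
Both vectors sum to one, so some coordinate weakly increases and some coordinate weakly decreases. Since $f'$ is increasing, $\min_jd(j)\le\nu\le\max_jd(j)$.

(a) We have $f'(u)=-\frac1{\eta\sqrt u}+\frac{1+\log u}\gamma$, and both terms are increasing. The change in the first term is therefore at most $|\nu-d(j)|\le\operatorname{osc}(d)$ in absolute value. This proves the second inequality. The first holds because clipping is 1-Lipschitz.

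(b) Since $\nu\le d(i)$, the number $y=p(i)-p'(i)$ is nonnegative. The changes in the other coordinates sum to $y$, so some $j\ne i$ has $p'(j)-p(j)\le y$. By (5),
$$g\le d(i)-d(j)=\big[f'(p(i))-f'(p'(i))\big]+\big[f'(p'(j))-f'(p(j))\big]\le2My .$$

(c) Take $d=ue_j$ with $u\ge0$. Then (5) gives $0\le f'(p(j))-f'(p'(j))\le u$. Since $f''$ is decreasing, $p'(j)\ge p(j)-u/f''(p(j))$. Integrate over $u\in[0,z]$. ∎

We also use a standard martingale inequality.

**Lemma A.3.** *Let $X_t\le1$ be bounded adapted random variables. With probability at least $1-e^{-\iota}$, simultaneously for all $n\le T$,*
$$\sum_{t\le n}X_t\le\iota+\sum_{t\le n}\mathbb E_t[X_t+X_t^2].$$

*Proof.* Since $e^x\le1+x+x^2$ for $x\le1$, the process $\exp\big(\sum_{t\le n}(X_t-\mathbb E_t[X_t+X_t^2])\big)$ is a nonnegative supermartingale starting at one. Apply Ville's inequality. ∎

### A.2 Proof of Theorem 3.1

From $\sigma(u)\le\max\{u^{-1/2},\sqrt K\}$, we have
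$$p_t(j)\sigma_t(j)^2\le K,\qquad \sum_jp_t(j)\sigma_t(j)\le\sum_j\Big(\sqrt{p_t(j)}+\sqrt K\,p_t(j)\Big)\le2\sqrt K.\tag{6}$$

**Regret from the master.** Define
$$Z_t=\sum_j\frac{\hat\ell_t(j)^2}{2f''(p_t(j))}.$$
The vector $\hat\ell_t$ has at most one nonzero coordinate, so Lemma A.2(c) gives
$$\Phi(x_t+\hat\ell_t)-\Phi(x_t)\ge\langle p_t,\hat\ell_t\rangle-Z_t.\tag{7}$$
For $t\ge2$, we have $x_{t-1}+\hat\ell_{t-1}=x_t+\beta(r_t-r_{t-1})$. Using $p_t$ as a candidate minimizer at this point gives
$$\Phi(x_t)-\Phi(x_{t-1}+\hat\ell_{t-1})\ge-\beta\langle p_t,r_t-r_{t-1}\rangle.\tag{8}$$

If $r_t(j)>r_{t-1}(j)$, then $r_t(j)=\sigma(p_t(j))>\sqrt K$, and hence $p_t(j)\le r_t(j)^{-2}$. Therefore
$$\sum_t\langle p_t,r_t-r_{t-1}\rangle\le\sum_j\sum_t\Big(\frac1{r_{t-1}(j)}-\frac1{r_t(j)}\Big)\le\sqrt K.\tag{9}$$

In the first round, $p_1$ is uniform and $r_1=r_0$, so
$$\Phi(x_1)=-\beta\sqrt K-\frac{2\sqrt K}\eta-\frac{\log K}\gamma .$$
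For any arm $a$, we have $F(e_a)\le0$, so $\Phi(x_T+\hat\ell_T)\le\hat L_T(a)-\beta r_T(a)$. Summing (7) and (8) and using (9), we obtain
$$\begin{aligned}\sum_t\langle p_t,\hat\ell_t\rangle-\hat L_T(a)&\le\frac{2\sqrt K}\eta+\frac{\log K}\gamma+2\beta\sqrt K+\sum_tZ_t-\beta r_T(a)\\&\le157\sqrt{KT\iota}+\sum_tZ_t-\beta r_T(a).\end{aligned}\tag{10}$$

By (2), (4) and (6),
$$\mathbb E_tZ_t\le\frac23\sqrt{\frac\iota T}\sum_jp_t(j)\sigma_t(j)\le\frac43\sqrt{\frac{K\iota}T}.$$
Using also $\sigma_t(j)\le\sqrt{T/\iota}$, we have
$$Z_t\le2\sqrt{\frac\iota T}\max_jp_t(j)\sigma_t(j)^3\le2K .$$
Apply Lemma A.3 to $X_t=Z_t/(2K)\in[0,1]$. With probability at least $1-e^{-\iota}$,
$$\sum_tZ_t\le2K\iota+\tfrac83\sqrt{KT\iota}.\tag{11}$$

**Error from the base.** Fix an arm $a$ and an integer $m\in[T]$. Let $\theta=(2m\sqrt{T/\iota})^{-1}$ and
$$X_t=\theta\,\mathbf 1\{r_t(a)\le m\}\big(\hat\ell_t(a)-\ell_t(a)\big).$$
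Since $\sigma_t(a)\le\min\{r_t(a),\sqrt{T/\iota}\}$, (4) gives $X_t\le1$, $\mathbb E_tX_t=0$ and $\mathbb E_tX_t^2\le\frac43\theta^2m^2$. By Lemma A.3 and a union bound, with probability at least $1-KTe^{-\iota}$, for all $a$ and $m$,
$$\sum_t\mathbf 1\{r_t(a)\le m\}\big(\hat\ell_t(a)-\ell_t(a)\big)\le\frac\iota\theta+\frac43\theta m^2T=\frac83m\sqrt{T\iota}.$$
Take $m=\lceil r_T(a)\rceil\le2r_T(a)$. All the indicators then equal one, and
$$\hat L_T(a)-\sum_t\ell_t(a)\le\tfrac{16}3r_T(a)\sqrt{T\iota}\le\beta r_T(a).\tag{12}$$

**Error in the learner's loss.** Let $Y_t=\ell_t(a_t)-\langle p_t,\hat\ell_t\rangle\le1$. By (4) and (6),
$$\mathbb E_tY_t=\langle\bar p_t-p_t,\ell_t\rangle\le K\alpha,\qquad \mathbb E_tY_t^2\le1+\tfrac43\sum_jp_t(j)^2\sigma_t(j)^2\le2K .$$
Apply Lemma A.3 to $X_t=\gamma Y_t$, noting that $\gamma\le1$. With probability at least $1-e^{-\iota}$,
$$\sum_tY_t\le K\iota+3\sqrt{KT\iota}.\tag{13}$$

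**Overall regret.** Add (10)–(13), with $a$ the best arm in hindsight. The terms in $r_T(a)$ cancel. Since $K\iota\le\sqrt{KT\iota}$,
$$R(T)\le166\sqrt{KT\iota}\le500\sqrt{KT\log(T/\delta)}.$$
The failure probability is at most $(KT+2)e^{-\iota}\le(T^2+2)(\delta/T)^9\le\delta$. ∎

### A.3 Proof of Theorem 3.2

It suffices to change one entry at a time. Let $\ell'$ equal $\ell$ except that $\ell'_s(i)=\ell_s(i)+\varepsilon$ with $\varepsilon>0$. The play probabilities in rounds $t\le s$ are unchanged, so we consider only $t>s$.

Run the algorithm on both tables with the same variables $(J_t,U_t,V_t)_{t\le T}$, and mark the quantities of the second run with primes. The internal state depends only on these variables and the table. In particular, it does not depend on the arms drawn when a base declines. We have
$$P_t(i;\ell)-P_t(i;\ell')=(1-K\alpha)\,\mathbb E[p_t(i)-p'_t(i)].\tag{14}$$

**A deterministic curvature bound.** In either run,
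$$0\le\hat L_t(j)\le 2T^2/\iota,\qquad 0\le\beta r_t(j)\le6T .$$
Since $\iota\ge6$ and $T\ge24$, it follows that $\operatorname{osc}(x_t)\le T^2$. Comparing $p_t$ with the uniform vector $\phi(0)$ in Lemma A.2(a) gives
$$p_t(j)^{-1/2}\le\sqrt K+\eta T^2\le T^{3/2}.$$
Thus all weights lie in $[T^{-3},1]$. On this interval, using $\iota\le T/4$,
$$f''\le36\sqrt{T\iota}\,T^{9/2}+\sqrt{KT/\iota}\,T^3\le18T^{11/2}+T^4\le T^7.\tag{15}$$

**Direct effect.** Define the event
$$E=\{J_s=i,\ \ell_s(i)\le V_s<\ell'_s(i)\}.$$
It has probability $\varepsilon/K$ and is independent of $U_s$ and the earlier rounds. Outside $E$, the two runs have identical states at all times. On $E$,
$$r'_s=r_s,\qquad \hat L'_s-\hat L_s=\Delta e_i,\qquad\text{where }\Delta=w(\sigma_s(i),U_s).$$
Since $U_s$ has density $K$, Lemma A.1(a) gives
$$\mathbb E[\Delta\mid E]=K.\tag{16}$$

Now condition on a history $\mathcal F_s$ through round $s$ in which $E$ occurs. If $\Delta=0$, the runs coincide, so suppose $\Delta>0$. For $t\ge s$, define
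$$N_t=\hat L'_t-\hat L_t-\Delta e_i,\qquad D_t=\|r'_t-r_t\|_\infty .$$
Then $N_s=0$ and $D_s=0$. For $t>s$, the score difference is
$$d_t=x'_t-x_t=\Delta e_i+N_{t-1}-\beta(r'_t-r_t).\tag{17}$$
Let $\tau$ be the first $t\in(s,T]$ with $\|N_t\|_\infty>\Delta/8$, and let $\tau=\infty$ if there is none.

**Indirect effect through the thresholds.** Let $s<t\le\min\{\tau,T\}$. By (17), $\operatorname{osc}(d_t)\le\frac54\Delta+2\beta D_t$. Since $\beta\eta=1/12$, Lemma A.2(a) gives
$$\|\sigma'_t-\sigma_t\|_\infty\le\tfrac54\eta\Delta+\tfrac16D_t .$$
The threshold update gives $D_t\le\max\{D_{t-1},\|\sigma'_t-\sigma_t\|_\infty\}$. Together, these inequalities imply $D_t\le\max\{D_{t-1},\frac32\eta\Delta\}$. By induction, for all such $t$,
$$D_t\le\tfrac32\eta\Delta,\qquad \|\sigma'_t-\sigma_t\|_\infty\le\tfrac32\eta\Delta.\tag{18}$$
In particular, $\beta D_t\le\Delta/8$, and (17) gives
$$\|d_t-\Delta e_i\|_\infty\le\Delta/4.\tag{19}$$

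**Indirect effect through the estimators.** Fix $j$. For $t>s$, let
$$W_t=\mathbf 1\{t\le\tau\}\big(\hat\ell'_t(j)-\hat\ell_t(j)\big).$$
The indicator is determined before round $t$. The tables agree in round $t$ and both estimators are unbiased, so $\mathbb E_tW_t=0$.

The two estimators in (1) differ only in the first argument of $w$. Hence Lemma A.1(b), (c) and (18) give
$$|W_t|\le6\eta\Delta\sqrt{T/\iota},\qquad \mathbb E_tW_t^2\le12\eta^2\Delta^2 .$$
Apply Lemma A.3 to $\pm\theta W_t$ with $\theta=(6\eta\Delta\sqrt{T/\iota})^{-1}$, and take a union bound over $j$ and both signs. With conditional probability at least $1-2Ke^{-\iota}$, for all $n\in[s,T]$,
$$\|N_{\min\{n,\tau\}}\|_\infty\le\frac\iota\theta+12\theta\eta^2\Delta^2T=8\eta\Delta\sqrt{T\iota}=\frac\Delta9 .$$
This is incompatible with $\tau\le T$. Therefore
$$\Pr(\tau\le T\mid\mathcal F_s)\le2KT^{-9}\le\tfrac12.\tag{20}$$

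**Overall effect.** Fix $t>s$. If $\tau=\infty$, then (19) gives $d_t(i)-d_t(j)\ge\Delta/2$ for every $j\ne i$. By Lemma A.2(b) and (15),
$$p_t(i)-p'_t(i)\ge\frac{\Delta}{4T^7}.$$
If $\tau\le T$, we use $p_t(i)-p'_t(i)\ge-1$. Combining the two cases with (20), on $E$ we have
$$\mathbb E[p_t(i)-p'_t(i)\mid\mathcal F_s]\ge\frac\Delta{8T^7}-\frac{2K}{T^9}.$$
This also holds when $\Delta=0$. Finally, (14), (16) and $\Pr(E)=\varepsilon/K$ give
$$P_t(i;\ell)-P_t(i;\ell')\ge(1-K\alpha)\,\varepsilon\Big(\frac1{8T^7}-\frac2{T^9}\Big)>0,$$
since $T\ge24$. ∎

### A.4 Proof of Theorem 3.3

The payment argument is that of Babaioff et al. (2015), included here for completeness.

**Truthfulness.** Fix a click table, an advertiser $i$ and the other bids. Let $g(u)$ be the expectation of $C_i$ when the modified bid $\chi_ib_i$ equals $u$. The expectation includes the other advertisers' multipliers.

Raising $u$ lowers losses of arm $i$ and changes no other loss. By Theorem 3.2, $g$ is nondecreasing. It is also continuous, because Algorithm 1 reads the losses only through the bits $\mathbf 1\{V_t<\ell_t(J_t)\}$, which makes $g$ a polynomial.

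At bid $b$, the expected number of clicks is
$$G(b)=(1-\mu)g(b)+\mu\int_0^1g(bz)(1-\mu)z^{-\mu}dz,$$
which is nondecreasing in $b$. The expected rebate is
$$Q(b)=b\int_0^1g(bz)(1-\mu)z^{-\mu}dz=(1-\mu)b^\mu\int_0^bg(u)u^{-\mu}du .$$
For $b>0$, differentiation gives
$$Q'(b)=\mu Q(b)/b+(1-\mu)g(b)=G(b).$$
Since $Q$ is continuous and $Q(0)=0$, we have $Q(b)=\int_0^bG(u)\,du$.

The expected utility at bid $b$ is $(v_i-b)G(b)+Q(b)$. The utility of bidding $v_i$ exceeds this by
$$\int_b^{v_i}\big(G(u)-G(b)\big)du,$$
which is nonnegative because $G$ is nondecreasing.

The expected net payment is $bG(b)-\int_0^bG(u)\,du\ge0$. The realized utility of a truthful advertiser equals its rebate, which is nonnegative.

**Welfare.** Suppose the bids are truthful, and let $a$ maximize $v_a\sum_tc_t(a)$. Conditionally on the multipliers, Theorem 3.1 with $\delta=1/T$ bounds the expected regret of Algorithm 1 by
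$$B=500\sqrt{2KT\log T}+1 .$$
Using $\chi_i\le1$ and $\mathbb E\chi_a\ge1-\mu$, we obtain
$$\mathbb E\sum_iv_iC_i\ge\mathbb E\sum_i\chi_iv_iC_i\ge(1-\mu)\,v_a\sum_tc_t(a)-B .$$
Hence $R_W(T)\le B+\mu T=O(\sqrt{KT\log T})$. ∎
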